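# A short proof of the separation theorem for chain event graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smith and Anderson showed how to read conditional independence from the cuts, fine cuts and stalks of a finite chain event graph. We obtain these results from one short argument, which compares the distributions of the future given different pasts. As in their work, the converse for cuts needs distinct stages to have distinct distributions. For Bayesian networks on finite variables with at least two values each, we also give a short proof of their criterion for the chain event graph to be simple, and extend it to arbitrary event trees.

## 1 Introduction

A Chain Event Graph (CEG) describes a process by recording which of its histories lead to the same predictions. Histories in one *stage* agree about the next step, and histories in one *position* agree about all later steps.

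For illustration, take three binary variables: the variety $X_1$ of a seed, the bed $X_2$ in which it is sown, and an indicator $X_3$ of germination. Suppose that the bed is chosen independently of the variety, and that the germination rate depends on the variety but not on the bed. The histories $X_1=0$ and $X_1=1$ then share a stage but not a position. We may forget $X_1$ when predicting $X_2$, but must keep it when predicting $(X_2,X_3)$.

The separation results of Smith and Anderson [12] say that this is typical: the stage is exactly what must be remembered to predict the next step, and the position is exactly what must be remembered to predict the whole future. They do not designate a main theorem, and we take these results, which their abstract highlights, to be it. They treat cuts (their theorem 1), stalks (theorem 2), conditioning on events (corollary 1) and fine cuts (section 4.1) separately. Collazo and Smith [1] use a similar argument for cuts in dynamic CEGs. Thwaites and Smith [13] prove a different separation theorem, for variables attached to single positions, which we do not reprove.

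Here a single argument gives all four results, together with the converses for cuts and fine cuts. The original proofs are not long, and the original converses already rest on comparing two conditional distributions. The saving comes from letting that comparison do all the work. We need no formulae for the mass functions of the upstream variables, no decomposition of the graph into subgraphs, and no recursion for conditioning a tree.

The ingredients are classical. Our description of positions is Nerode's equivalence on words [9], and its recursive form for CEGs appears in Shenvi and Smith [11]. Grouping pasts by their predictions gives a minimal sufficient statistic, an idea used for the causal states of Crutchfield, Young and Shalizi [2, 10]. For its relation to conditional independence see Dawid [3].

Section 2 fixes notation and section 3 proves the separation theorem. Section 4 treats the one remaining theorem of [12], on Bayesian networks (BNs) with simple CEGs.

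## 2 Some Background on Trees and Words

### 2.1 Staged trees

Let $\mathcal T$ be a finite rooted tree. Its non-leaf vertices are called *situations* and its root-to-leaf paths *routes*. Edges leaving the same situation carry different labels, so we can name each vertex by the word of labels leading to it.

The situations are partitioned into *stages*. All situations in a stage $u$ have the same set of outgoing labels and the same distribution $\pi_u$ on that set. The *colour* of an edge is the pair formed by its stage and its label. Any staged tree of [12] takes this form when edges of the same colour are given the same label.

Write $s(v)$ for the stage of $v$, and put $s(v)=\emptyset$ if the word $v$ is not a situation. A random route is generated from the root by drawing, at each situation $v$, the next label from $\pi_{s(v)}$. Thus, if $v$ has positive probability and $vb_1\cdots b_k$ is a leaf,

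$$P(\text{the route ends at } vb_1\cdots b_k \mid \text{it visits } v)=\prod_{j=1}^{k}\pi_{s(vb_1\cdots b_{j-1})}(b_j). \tag{1}$$

Edges of probability zero are allowed unless we say otherwise. Some converse statements use the following condition.

> **(D)** Distinct stages have distinct distributions over labels.

In [12] this comes from the definition of a stage, and it is used in the proof of theorem 1 there. It holds automatically when the colours themselves are used as labels.

### 2.2 Positions and the CEG

**Definition 1** *Situations $v$ and $v'$ are in the same* position *if*

$$s(v\beta)=s(v'\beta)\quad\text{for every word }\beta. \tag{2}$$

This says that the coloured subtrees at $v$ and $v'$ are identical. Since sibling edges have different colours, it is the same as requiring the two subtrees to have the same colour sequences along their paths, as in [12]. Such subtrees have equal height, so no route visits a position twice.

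**Definition 2** *The* CEG *has the positions and a sink as its vertices. For each label $a$ leaving $v$, it has one edge from the position of $v$ to the position of $va$, or to the sink if $va$ is a leaf. Positions in the same stage are joined by undirected edges. The CEG is* simple *if every stage is a single position.*

By (2) the directed edges do not depend on the representative $v$. Heights decrease along them, so there are no directed cycles. Directed paths from the root of the CEG correspond, through their labels, to vertices of $\mathcal T$. In particular, a situation is the same thing as the upstream path leading to it.

**Definition 3** *A* cut *is a set of stages, and a* fine cut *is a set of positions, whose union meets every route exactly once. A* stalk *is a position visited by every route.*

## 3 Separation in a CEG

### 3.1 Cuts and fine cuts

**Notation 1** *Let $\Gamma$ be a set of situations, no two on the same route, which is met with positive probability. Work conditionally on the route meeting $\Gamma$, and let $Z$ be the situation at which it does so. Let $(X,Q)$ be one of the following pairs:*

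1. *the next label, and the stage of $Z$;*
2. *the remaining path in the CEG, and the position of $Z$;*
3. *the remaining word of labels, and the position of $Z$.*

When $\Gamma$ is the union of a cut or a fine cut, the conditioning has no effect. Case 1 then gives the variables that [12] attaches to a cut, and case 2 those it attaches to a fine cut. Case 3 is the form needed when the labels are the values of measurements.

**Theorem 1** *Let $B$ be a function of $Z$. If $Q$ is a function of $B$ with probability one, then*

$$X \coprod Z \mid B.$$

*The converse holds in case 1 under (D), in case 2 always, and in case 3 under (D) when all edges have positive probability.*

**Proof.** For each value $z$ of positive probability, let $\nu_z$ be the distribution of $X$ given $Z=z$. Because $B$ is a function of $Z$, the statement $X\coprod Z\mid B$ says exactly that $\nu_z$ is determined by $B(z)$. By (1) and (2), $\nu_z$ is determined by $Q(z)$, which proves the first assertion.

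For the converse it is enough to recover $Q(z)$ from $\nu_z$. In case 1, $\nu_z=\pi_{s(z)}$ and (D) applies. In case 2, every path in the support of $\nu_z$ starts at $Q(z)$. In case 3, $z\beta$ is a situation exactly when some word in the support properly extends $\beta$, and then $\pi_{s(z\beta)}$ is the conditional distribution of the letter following $\beta$. So (D) recovers $s(z\beta)$ for every $\beta$, and hence the position. ∎

Taking $B=Q$ gives the separation statements for cuts and fine cuts. The converses in cases 1 and 2 give theorem 1 of [12] and the converse in its section 4.1.

Note that the extra hypotheses cannot simply be dropped. If a cut consists of two stages with equal distributions, the next label is independent of $Z$ although the stage may vary. In case 3, two positions that differ only beyond an edge of probability zero give the same distribution to the remaining word.

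### 3.2 Stalks and conditioning on events

**Corollary 1** *Let $w_1,\dots,w_{m-1}$ be positions occurring in this order on a route, and suppose that the event $\Lambda$ that all of them are visited has positive probability. On $\Lambda$, split the route at these positions into paths $Y_1,\dots,Y_m$. These paths are mutually independent given $\Lambda$. If every $w_i$ is a stalk, they are mutually independent unconditionally.*

**Proof.** Apply case 2 of theorem 1 with $\Gamma=w_i$, so that $Q$ is constant. Given that $w_i$ is visited, the paths before and after it are independent. The event $\Lambda$ imposes one further condition on each of these two paths separately, which preserves their independence. Hence $(Y_1,\dots,Y_i)\coprod(Y_{i+1},\dots,Y_m)\mid\Lambda$ for every $i$, and mutual independence follows. For stalks, $\Lambda$ is certain. ∎

This contains theorem 2 and corollary 1 of [12]. It uses neither (D) nor positivity of the edge probabilities.

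## 4 Bayesian Networks with Simple CEGs

### 4.1 Trees that follow an ordering of the variables

Let $\mathcal D$ be a BN on finite variables $X_1,\dots,X_n$, each with at least two values, numbered so that parents precede children. Let $Q_i$ index the parents of $X_i$, and put $R_i=\{1,\dots,i-1\}\setminus Q_i$. Call $\mathcal D$ *moral* if any two parents of a vertex are adjacent.

The staged tree of $\mathcal D$ in this ordering has situations $x_1\cdots x_{i-1}$, for $1\le i\le n$, with stages

$$s(x_1\cdots x_{i-1})=(i,x_{Q_i}).$$

At the root, (1) is the usual factorisation of $\mathcal D$. So the CEG and the BN describe the same set of distributions, as observed in [12] and set out in [4].

**Theorem 2** *This CEG is simple if and only if*

$$R_i\subseteq R_{i+1}\quad\text{for } 2\le i\le n-1. \tag{3}$$

*In that case $\mathcal D$ is moral.*

**Proof.** Append letters one at a time in (2). This shows that a CEG is simple exactly when $s(v)$ and $a$ determine $s(va)$. Here that means that $x_{Q_i}$ and $x_i$ determine $x_{Q_{i+1}}$ for each $i<n$. Since each coordinate can be varied alone, this is equivalent to $Q_{i+1}\subseteq Q_i\cup\{i\}$, which is (3). Finally, if $j<k$ both lie in $Q_l$, then $j\notin R_l\supseteq R_k$, so $j\in Q_k$. ∎

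Applied to each ordering compatible with $\mathcal D$, this gives theorem 3 and corollary 2 of [12] for the trees considered in their proofs. Leonelli and Varando [8] state the criterion in the form $Q_{i+1}\subseteq Q_i\cup\{i\}$ and deduce it from [12]. They also use the one-step test in a learning algorithm. The seed example fails (3) in the order $(X_1,X_2,X_3)$ and satisfies it in the order $(X_1,X_3,X_2)$.

### 4.2 Arbitrary trees

The phrase "can be represented as a simple CEG" has a wider reading, in which the tree need not follow any ordering of the variables. We settle this reading too. Nothing above depends on it, and we know of no earlier statement of the result.

Say that a CEG *represents* $\mathcal D$ if its routes can be matched bijectively with the configurations $x=(x_1,\dots,x_n)$ so that, as the $\pi_u$ vary freely, it yields exactly the distributions factorising according to $\mathcal D$. We allow zero probabilities. Equality of the strictly positive models implies this equality, by taking closures.

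Call the sets $Q_i\cup\{i\}$ *families*, and call a family *maximal* if no other family contains it. The *skeleton* of a BN is its underlying undirected graph.

**Theorem 3** *For a BN $\mathcal D$ on finite variables with at least two values each, the following are equivalent.*

1. *Some simple CEG represents $\mathcal D$.*
2. *$\mathcal D$ is moral, and its maximal families can be listed so that those containing any given variable are consecutive.*
3. *Some BN with the same distributions as $\mathcal D$ satisfies (3) in an ordering compatible with it.*

The proof compares the supports allowed by the two models, in the spirit of Geiger, Meek and Sturmfels [6].

**Proof.** Theorem 2 shows that 3 implies 1.

*1 implies 2.* Call the set on which a distribution of the model vanishes a *zero set*. In the CEG, a zero set is the union of the events $\Lambda(e)=\{\text{the route uses }e\}$ over the edges of probability zero. In the BN, it is a union of cylinders $[y_F]=\{x:x_F=y_F\}$, with $F$ a family.

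Let $C$ be a maximal family. Setting just one table entry to zero shows that $[x_C]$ is a zero set. It therefore contains $\Lambda(e)$ for some edge $e$ whose probability can vanish. The CEG is simple, so we can set the probability of $e$ alone to zero. Hence $\Lambda(e)$ is a non-empty zero set, and it contains a cylinder $[y_F]$. The inclusion $[y_F]\subseteq[x_C]$ forces $C\subseteq F$. By maximality $C=F$, and the two cylinders coincide. So for each maximal $C$ and each $x_C$ we can choose an edge $e(x_C)$ with

$$\Lambda(e(x_C))=[x_C].$$

Distinct cylinders give distinct edges.

Fix $x$, and list the maximal families $C_1,C_2,\dots$ in the order in which its route uses the edges $e(x_C)$. Suppose that $p<q<r$ and that $k$ lies in $C_p$ and $C_r$ but not in $C_q$. Let $x'$ differ from $x$ only in coordinate $k$. Both routes use $e(x_{C_q})$, so we can exchange their portions after this edge. One of the resulting routes uses $e(x_{C_p})$ and the other uses $e(x_{C_r})$, so both have $k$th coordinate $x_k$. But one of them also uses $e(x'_{C_p})$, and so has $k$th coordinate $x'_k$. This contradiction shows that the list has the required property.

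Now suppose that $j<k$ are non-adjacent parents of a common child, so that they lie in some maximal family $C$. Fix values $a,b$ and delete every edge $e(y_C)$ with $(y_j,y_k)=(a,b)$. Let $N(w)$ count the surviving paths from $w$ to the sink. Where $N(w)>0$, give each surviving edge from $w$ to $w'$ probability $N(w')/N(w)$, and each deleted edge probability zero. Elsewhere choose the probabilities arbitrarily.

The products telescope, giving the uniform distribution on $\{x:(x_j,x_k)\ne(a,b)\}$. Given $X_{Q_k}$, the pair $(X_j,X_k)$ is then uniform on all pairs of values but one. This violates the statement $X_k\coprod X_j\mid X_{Q_k}$, which holds in $\mathcal D$. So $\mathcal D$ is moral.

*2 implies 3.* Renumber the variables by their first appearance in the list, breaking ties arbitrarily. Form $\mathcal D'$ by directing each edge of the skeleton from its lower to its higher end.

Suppose that $i<j<k$ and $i\to k$ in $\mathcal D'$. Some listed family contains both $i$ and $k$. The first family containing $j$ lies weakly between the first containing $i$ and this one, so it contains $i$. Families of $\mathcal D$ are complete, and therefore $i\to j$. This gives (3) for $\mathcal D'$, which is then moral by theorem 2.

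A distribution factorises according to a moral BN exactly when it factorises over the cliques of its skeleton [7, proposition 3.28]. So $\mathcal D$ and $\mathcal D'$ have the same distributions. ∎

The maximal families of a moral BN are the maximal cliques of its skeleton. By Fulkerson and Gross [5], the maximal cliques of a graph have a listing as in condition 2 exactly when it is an interval graph. Condition 2 therefore says that $\mathcal D$ is moral with an interval graph as its skeleton. The renumbering above is the standard ordering of intervals by their left endpoints.

Note that condition 3 must allow a change of network. The BN

$$X_1\leftarrow X_2\leftarrow X_3\to X_4\to X_5$$

has the same distributions as a directed chain, which satisfies (3). Yet none of its own compatible orderings satisfies (3). That condition makes the children of each variable follow it immediately. So $X_2$ and $X_4$ must take the second and third places, and the child of whichever comes second would also need the third.

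## 5 Discussion

The separation theorem rests on one fact: a summary of the past separates it from a future variable exactly when the summary determines that variable's predictive distribution. Cuts, fine cuts and stalks differ only in where the route is stopped and how far ahead we look. The criterion for simplicity is similarly local, since it asks only whether the stage can be updated one step at a time.

These results concern the division of a route into past and future. They do not give a complete test of conditional independence for arbitrary functions of the route. For further queries of that kind see [13].

## References

[1] R. A. Collazo and J. Q. Smith. Properties of an N time-slice dynamic chain event graph. arXiv:1810.09414, 2018.

[2] J. P. Crutchfield and K. Young. Inferring statistical complexity. *Physical Review Letters*, 63:105–108, 1989.

[3] A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society B*, 41:1–31, 1979.

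[4] E. Duarte and L. Solus. A new characterization of discrete decomposable models. arXiv:2105.05907, 2021.

[5] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15:835–855, 1965.

[6] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492, 2006.

[7] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[8] M. Leonelli and G. Varando. Structural learning of simple staged trees. arXiv:2203.04390, 2022.

[9] A. Nerode. Linear automaton transformations. *Proceedings of the American Mathematical Society*, 9:541–544, 1958.

[10] C. R. Shalizi and J. P. Crutchfield. Computational mechanics: pattern and prediction, structure and simplicity. *Journal of Statistical Physics*, 104:817–879, 2001.

[11] A. Shenvi and J. Q. Smith. Constructing a chain event graph from a staged tree. arXiv:2006.15857, 2020.

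[12] J. Q. Smith and P. E. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence*, 172:42–68, 2008.

[13] P. Thwaites and J. Q. Smith. A separation theorem for chain event graphs. arXiv:1501.05215, 2015.
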